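# Unavoidable Cancellation in Sparse Decompositions of Low-Rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sum of $R$ rank-one matrices with $s$-sparse right factors can be far smaller than its terms. We ask whether this cancellation can always be removed by decomposing the matrix differently. The singular value decomposition removes it at the price of sparsity $Rs$. We show that, unless $s$ is very small, sparsity $R^{1-o(1)}s$ is necessary, even with arbitrarily many terms, approximately sparse factors and a constant relative error. The same construction limits convex multi-penalty regularization. Let both factors be $s$-sparse and let $R$ be a large power of $s$. Then every sum of symmetric norms with rank-one atoms needs $Rs^{2-\varepsilon}$ Gaussian measurements in the worst case. This nearly equals the cost of entrywise $\ell_1$-minimization, although $4Rs$ measurements determine the matrix.

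## 1 Introduction

A large matrix can be reconstructed from few linear measurements only if it has a short description. One description that combines low rank with sparsity leads to the problem

$$y=\mathcal A(X)+\eta,\qquad X=\sum_{r=1}^R u^r(v^r)^T\in\mathbb R^{n_1\times n_2},\qquad |\operatorname{supp}v^r|\le s, \tag{1}$$

where $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear and $\eta$ is noise. In [Fornasier et al. (2017)], such matrices are recovered by penalizing each pair $(u^r,v^r)$ separately. The factors of this *sparse decomposition* (SD) need not be orthogonal or share a support. The authors note that an SD is not unique and that the singular value decomposition (SVD) need not be an SD.

Without orthogonality the terms in (1) may nearly cancel, and a penalty on the terms then says little about $X$. Since the SD is not unique, one may hope that a better one always exists. Our question is therefore: *how much sparsity must be given up to obtain a decomposition without cancellation?*

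**Related work** If the $v^r$ share a support of size $s$, as in [Lee et al. (2013)], the SVD is an SD and nothing is lost. For arbitrary supports, [Fornasier et al. (2021)] and [Maly (2021)] assume a bound $\Gamma$ on the size of the factors, and their guarantees depend on it. Examples in [Richard et al. (2014)] show that a shortest SD cannot always be chosen orthogonal. Diverging components in low-rank plus sparse models are studied in [Tanner et al. (2019)], and well-conditioned dictionaries for sparse regression in [Kelner et al. (2023)]. We are not aware of an earlier lower bound for our question that persists when both the sparsity and the number of terms may grow.

On the recovery side, combining the $\ell_1$-norm with the nuclear norm does not improve on the better of the two by more than a constant factor [Oymak et al. (2015)]. The usual way around this barrier is a norm defined through rank-one decompositions [Bach et al. (2008), Richard et al. (2014), McRae et al. (2021)]. Such norms are nearly optimal for one sparse term. On the basis of simulations, [Richard et al. (2014)] conjecture that the statistical dimension of their norm scales linearly with the number of terms.

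Our construction starts from the splitting of the Walsh–Hadamard matrix into a low-degree part and a sparse part, which is due to [Alman and Williams (2017)]. The connection between such splittings and factorizations with one sparse factor is developed in [Dvir et al. (2019)].

**Contribution** We determine the sparsity needed to remove cancellation up to a factor $R^{o(1)}$: one must essentially pass to the union of all supports. This already happens for the difference of two matrices with sparse singular vectors, which settles, to the same precision, the sparsity order of restricted isometry that guarantees their identifiability. We then show that a barrier of the type found by Oymak et al. holds for all symmetric norms with rank-one atoms and for their sums. All lower bounds come from one family of restricted isometry matrices that have short SDs.

Section 2 describes this family, Section 3 states the results, and Section 4 contains the proofs.

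## 2 Construction

We write $S_s^R$ for the set of real matrices, of any size, that have a decomposition as in (1). We write $S^R_{s,s}$ if the left factors are $s$-sparse too. A vector is *approximately $s$-sparse* if $\|v\|_1\le\sqrt s\,\|v\|_2$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line.

Our examples will have exactly sparse factors. With approximately sparse factors, bad examples are immediate: for $s>1$, any $uw^T=u(w+\lambda e_1)^T-\lambda ue_1^T$ is a sum of two such terms once $\lambda$ is large.

Fix integers $1\le h\le k\le M$ and put

$$N=\binom{2M}{k},\qquad L=\binom{2M}{k-h},\qquad a=\binom{2M-k+h}{h},\qquad b=\sum_{j=0}^{h-1}\binom M{k-j}\binom Mj .$$

Every $k$-subset of $[2M]=\{1,\dots,2M\}$ contains a $(k-h)$-subset, and every $(k-h)$-subset lies in exactly $a$ of the $k$-subsets. Hence $N\le La$.

We index columns by the $k$-subsets $Y\subset[2M]$. Each $x\subset[2M]$ defines a row

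$$f_x(Y)=(-1)^{|x\cap Y|}=\sum_{I\subset x}(-2)^{|I|}\,\mathbf 1[I\subset Y]. \tag{2}$$

Given $x_1,\dots,x_n$, let $Z_0\in\mathbb R^{n\times N}$ have the rows $n^{-1/2}f_{x_i}$. Its columns are unit vectors.

**Proposition 2.1** *(a) The matrix $Z_0$ is a sum of $L$ terms $uv^T$ with $a$-sparse $v$ and $n$ such terms with $b$-sparse $v$.*

*(b) There is an absolute constant $c_0>0$ such that $t=c_0n/\log^4N$ is at most $n$ and, for a suitable choice of $x_1,\dots,x_n$,*

$$\|Z_0v\|_2\le\sqrt{3/2}\,\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt t}\Big)\qquad\text{for all }v. \tag{3}$$

By (3), no $t$-sparse direction captures much more of $Z_0$ than one of its $N$ columns does. By (a), far fewer than $N$ sparse terms can nevertheless represent it. The large alternating coefficients in (2) make this possible.

## 3 Main Results

We measure cancellation by the *weight* $\sum_i\|u^i\|_2\|v^i\|_2$ of a decomposition $Z=\sum_iu^i(v^i)^T$. If there are $R$ terms and they are orthogonal in the Frobenius inner product, the weight is at most $\sqrt R\,\|Z\|_F$. We allow a loss of a factor $K$ against this benchmark.

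**Definition 3.1 (Stable sparsity)** *For $K\ge1$, let $s^*(R,s,K)$ be the least positive integer $s'$ such that every $Z\in S_s^R$ has a decomposition, with any finite number of terms, whose right factors are approximately $s'$-sparse and whose weight is at most $K\sqrt R\,\|Z\|_F$.*

The SVD gives the following upper bound.

**Lemma 3.2** *We have $s^*(R,s,K)\le\big\lceil Rs/\lfloor K^2\rfloor\big\rceil$.*

Our first main result shows that little more can be achieved.

**Theorem 3.3 (Cancellation is unavoidable)** *There is an absolute constant $C_1$ with the following property. Let $2\le K\le R^{1/30}$,*

$$B=\exp\Big(C_1\sqrt{\log R\,\log K}\;\log\frac{\log R}{\log K}\Big),$$

*and $s\ge B$. Then there is a nonzero $Z\in S_s^R$ such that*

$$|\langle Z,uv^T\rangle_F|<\frac{\|Z\|_F}{K\sqrt R} \tag{4}$$

*for all unit vectors $u$ and all approximately $(Rs/B)$-sparse unit vectors $v$. In particular,*

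$$s^*(R,s,K)>Rs/B.$$

*If also $s\ge R$, one can take $Z=X-X'$, where $X$ and $X'$ have rank at most $R$ and have SVDs with $s$-sparse left and right singular vectors.*

For $K=R^\delta$ we have $B=R^{C_1\sqrt\delta\log(1/\delta)}$. Consequently, for each fixed $\varepsilon>0$,

$$s^*(R,s,K)=R^{1-o(1)}s\qquad\text{if } s\ge R^\varepsilon \text{ and } 1\le K\le R^{o(1)}.$$

At sparsity $R^{1-\varepsilon}s$, the loss $K$ must be a power of $R$. Some condition on $s$ is needed, because for $s\le K^2$ the decomposition into single columns gives $s^*=1$.

The conclusion also survives approximation. Suppose $W$ has a decomposition with approximately $(Rs/B)$-sparse right factors and weight at most $\theta K\sqrt R\,\|Z\|_F$. Then (4) gives $\langle Z,W\rangle_F\le\theta\|Z\|_F^2$, so $\|Z-W\|_F\ge(1-\theta)\|Z\|_F$.

For sparse vectors, for low-rank matrices and for matrices with a common support, a restricted isometry property (RIP) of doubled order implies identifiability. This fails when the supports are arbitrary.

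**Corollary 3.4 (RIP and identifiability)** *Let $R,K,B$ be as in Theorem 3.3 and $s\ge\max\{B,R\}$. There are distinct matrices $X,X'$ of rank at most $R$ with $s$-sparse singular vectors, and a linear map $\mathcal A$ with $\mathcal A(X)=\mathcal A(X')$, such that*

$$\big|\,\|\mathcal A(W)\|_2^2-\|W\|_F^2\,\big|\le\frac1K\sum_i\sigma_i^2$$

*whenever $W=\sum_{i\le KR}\sigma_iu^i(v^i)^T$ with unit vectors $u^i$ and approximately $(Rs/B)$-sparse unit vectors $v^i$.*

This is the additive RIP of [Fornasier et al. (2021)] with constant $\Gamma^2/K$, and it is the usual RIP when the terms are orthogonal. Conversely, an RIP for rank $2R$ and a common support of size $2Rs$ clearly separates $X$ from $X'$. The required sparsity order is therefore $R^{1-o(1)}s$.

We next turn to convex recovery.

**Definition 3.5 (Multi-penalty norm)** *A* factor norm *is a norm on $\mathbb R^{n_1\times n_2}$ that is invariant under signed permutations of the rows and of the columns, and whose unit ball is the convex hull of a set of matrices of rank at most one. A* multi-penalty norm *is a finite sum of factor norms.*

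For example, take $\alpha,\beta>0$ and any two vector norms $\|\cdot\|'$, $\|\cdot\|''$ that are invariant under signed permutations. Then

$$\nu(X)=\inf\Big\{\alpha\sum_i(\|u^i\|')^2+\beta\sum_i(\|v^i\|'')^2:\ X=\sum_iu^i(v^i)^T\Big\}$$

is a factor norm, where the number of terms is unrestricted. The entrywise $\ell_1$-norm, the group Lasso norm, the nuclear norm and all sparse trace norms of [Richard et al. (2014)] are factor norms. We consider the programs

$$\min_X\ \nu(X)\ \text{ subject to }\ \mathcal A(X)=y\qquad\text{and}\qquad\min_X\ \|y-\mathcal A(X)\|_2^2+\nu(X). \tag{5}$$

**Theorem 3.6 (Barrier for multi-penalty norms)** *For every $\varepsilon\in(0,1)$ there are $A$ and $s_0$ such that the following holds for $s\ge s_0$. Assume that either*

*(i) $R\ge s$ and $m_0=Rs^{13/12}$, or*

*(ii) $R\ge s^A$ and $m_0=Rs^{2-\varepsilon}$.*

*Then there is a nonzero $Z\in S^R_{s,s}$, which may be padded with any number of zero rows and columns, with the following property. Let $\nu$ be any multi-penalty norm, let $\mathcal A$ consist of $m$ independent standard Gaussian measurements, and let $y=\mathcal A(Z)$. The probability that one of the programs (5) has a minimizer $\hat X$ with $\|\hat X-Z\|_F\le\frac12\|Z\|_F$ is at most*

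$$C\sqrt{\frac{m\log^3R}{m_0}} .$$

One matrix defeats all these norms, so tuning $\nu$ with knowledge of $Z$ does not help. Three standard facts put the bound in context.

- A matrix in $S^R_{s,s}$ has at most $Rs^2$ nonzero entries, so $\ell_1$-minimization recovers it from $O(Rs^2\log(n_1n_2))$ measurements. The exponent $2$ in (ii) is therefore optimal.
- The differences of such matrices form a semialgebraic cone of dimension at most $4Rs$. Almost surely, $4Rs$ Gaussian measurements thus determine all of them.
- If the $R$ sparse terms are orthogonal, the factor norm generated by unit-norm sparse rank-one matrices attains relative error $1/2$ from $O(Rs\log(n_1n_2))$ measurements. This follows from the $M^*$ bound [Vershynin (2018), Section 9.4]. The gap is thus caused by cancellation.

Theorem 3.6 makes no claim about the non-convex functional of [Fornasier et al. (2017)], in which the number of terms is bounded. The best exponent in case (i) and the exact size of the factor $R^{o(1)}$ in Theorem 3.3 are left open.

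## 4 Proofs

Besides Gaussian concentration, we use three known results. For a bounded set $T$ and a standard Gaussian vector $g$, put $w(T)=\mathbb E\sup_{z\in T}\langle g,z\rangle$ and $\operatorname{rad}(T)=\sup_{z\in T}\|z\|_2$.

**(T1)** [Rudelson and Vershynin (2008)]; see [Foucart and Rauhut (2013), Theorem 12.31]. Let $\varphi_1,\dots,\varphi_N$, with $N\ge2$, be orthonormal functions on a probability space that satisfy $|\varphi_j|\le1$. Let $x_1,\dots,x_n$ be independent samples. If $n\ge C\tau\log^4N$, then with positive probability $\Phi=n^{-1/2}(\varphi_j(x_i))_{i,j}$ satisfies $\frac12\|v\|_2^2\le\|\Phi v\|_2^2\le\frac32\|v\|_2^2$ for all $\tau$-sparse $v$.

**(T2)** Chevet's inequality; see [Vershynin (2018), Section 8.7]. For a standard Gaussian matrix $G$ and bounded sets $T,T'$,

$$\mathbb E\sup_{u\in T,\,z\in T'}u^TGz\le C\big(w(T)\operatorname{rad}(T')+w(T')\operatorname{rad}(T)\big).$$

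**(T3)** The $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier, for spaces with enough symmetries; see [Aubrun and Szarek (2017), Sections 4.2 and 7.1]. Let $\nu$ be a norm on $\mathbb R^d$, $d\ge2$, with dual norm $\nu^*$. Suppose $\nu$ is invariant under a group of orthogonal maps, and only multiples of the identity commute with this group. Then $\mathbb E\nu(g)\,\mathbb E\nu^*(g)\le Cd\log d$.

### 4.1 Proof of Proposition 2.1

(a) Write $g_I(Y)=\mathbf 1[I\subset Y]$. The $L$ vectors $g_J$ with $|J|=k-h$ are $a$-sparse. For $|I|\le k-h$,

$$\sum_{J\supset I,\ |J|=k-h}g_J=\binom{k-|I|}{h}\,g_I,$$

so $g_I$ lies in their span.

Replacing $x$ by its complement multiplies $f_x$ by $(-1)^k$. We may therefore assume that $x$ is contained in a set $x'$ of size $M$. The terms of (2) with $|I|>k-h$ vanish at $Y$ unless $|Y\setminus x'|<h$, and exactly $b$ sets $Y$ satisfy this condition. Each row of $Z_0$ is thus a combination of the $g_J$ plus one $b$-sparse vector, which proves (a).

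(b) If $t\le1$, then (3) follows from $\|Z_0v\|_2\le\|v\|_1$. Let $t>1$. The functions $x\mapsto(-1)^{|x\cap Y|}$ are distinct Walsh characters, so they are orthonormal for uniformly random $x$. For small $c_0$, (T1) applies with $\tau=\lceil t\rceil\le2t$.

Sort the entries of $v$ by decreasing modulus and cut them into blocks $v_0,v_1,\dots$ of length $\tau$. Then $\|v_j\|_2\le\|v_{j-1}\|_1/\sqrt\tau$ for $j\ge1$. Summing $\|Z_0v_j\|_2\le\sqrt{3/2}\,\|v_j\|_2$ over $j$ gives (3). ∎

### 4.2 Proof of Lemma 3.2

A matrix $Z\in S^R_s$ has rank at most $R$ and at most $Rs$ nonzero columns. Split these columns into at most $\lfloor K^2\rfloor$ groups of size at most $\lceil Rs/\lfloor K^2\rfloor\rceil$, and take the SVD of each group. This gives at most $K^2R$ terms whose squared norms add up to $\|Z\|_F^2$. By Cauchy–Schwarz, their weight is at most $K\sqrt R\,\|Z\|_F$. ∎

### 4.3 Proof of Theorem 3.3

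*Step 1: parameters.* Take $M=k$, where $k$ is the least integer with $N=\binom{2k}k\ge8K^2R$. Consecutive central binomial coefficients have ratio less than $4$, so

$$8K^2R\le N\le32K^2R\le R^2 .$$

Since $2^k\le N\le4^k$, we get $\frac23\log R\le k\le3\log R$. Put $h=\lceil\sqrt{20k\log K}\,\rceil$. The assumption on $K$ gives $20\log K\le k$, hence $h\le k$. Moreover,

$$\frac LN=\prod_{j=1}^h\Big(1-\frac{2j-1}{k+j}\Big)\le e^{-h^2/(2k)}\le K^{-10}.$$

Therefore $L\le32K^{-8}R\le R/8$.

Put $D=(ek/h)^{2h}$. Then $a\le(2ek/h)^h\le D$ and $b=\sum_{j<h}\binom kj^2\le D$. In particular, $L\ge N/a\ge R/D$.

We have $h\le C\sqrt{\log R\log K}$ and $ek/h\le\log R/\log K$, and also $\log\log N\le C\sqrt{\log R}$. For a sufficiently large absolute constant $C_1$ it follows that

$$B\ge2D\qquad\text{and}\qquad B\ge4c_0^{-1}D^2\log^4N .$$

*Step 2: the matrix.* Apply Proposition 2.1 with $n=L$, and put $q=\lfloor s/(2D)\rfloor\ge s/(4D)$. Form $Z$ by repeating each column of $Z_0$ exactly $q$ times and dividing by $\sqrt q$. Then $\|Z\|_F^2=N$. Also, $Z$ is a sum of $2L$ terms whose right factors have at most $qD\le s/2$ nonzero entries, so $Z\in S_s^R$.

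We have $Zv=Z_0\bar v$, where each entry of $\bar v$ is the sum of the corresponding $q$ entries of $v$, divided by $\sqrt q$. Thus $\|\bar v\|_2\le\|v\|_2$ and $\|\bar v\|_1\le\|v\|_1/\sqrt q$. By (3),

$$\|Zv\|_2\le\sqrt{3/2}\,\Big(\|v\|_2+\frac{\|v\|_1}{\sqrt{qt}}\Big),\qquad qt\ge\frac s{4D}\cdot\frac{c_0R}{D\log^4N}\ge\frac{Rs}B. \tag{6}$$

For an approximately $(Rs/B)$-sparse unit vector $v$, this gives

$$\|Zv\|_2\le\sqrt6<\sqrt8\le\frac{\|Z\|_F}{K\sqrt R},$$

which proves (4).

Now let $Z=\sum_iu^i(v^i)^T$ with approximately $(Rs/B)$-sparse $v^i$. Applying (4) to each term of $\|Z\|_F^2=\sum_i\langle Z,u^i(v^i)^T\rangle_F$ shows that the weight exceeds $K\sqrt R\,\|Z\|_F$. Hence $s^*>Rs/B$.

*Step 3: sparse singular vectors.* Let $s\ge R$. Write the decomposition from Step 2 as $Z=UV^T$ with $U\in\mathbb R^{L\times2L}$. Append $L$ zero columns to $V$ to obtain $\tilde V$, and define the skew-symmetric $3L\times3L$ matrix

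$$Q=\begin{pmatrix}0&-U^T\\U&0\end{pmatrix},\qquad\text{so that}\qquad Q\tilde V^T=\begin{pmatrix}0\\Z\end{pmatrix}.$$

For small $\delta>0$, put $\Theta=e^{\delta Q}$ and $E=(I-\delta^2\tilde V^T\tilde V)^{1/2}$, and define

$$X=\Theta\,\big[\,E\Theta^T,\ \delta\tilde V^T\,\big],\qquad X'=\big[\,E,\ \delta\tilde V^T\,\big].$$

The matrix $\Theta$ is orthogonal. Both bracketed matrices have orthonormal rows, each with at most $3L+s/2\le s$ nonzero entries. These formulas are therefore SVDs of rank $3L$, with all singular values equal to one and with $s$-sparse left and right singular vectors. Since $6L\le R$, we also have $X-X'\in S_s^R$.

As $\delta\to0$, we have $E=I+O(\delta^2)$ and $\Theta=I+\delta Q+O(\delta^2)$. Hence $\Theta E\Theta^T-E=O(\delta^3)$ and

$$\delta^{-2}(X-X')\longrightarrow\big[\,0,\ Q\tilde V^T\,\big].$$

The limit is $Z$ padded with zeros, so it satisfies (6) and (4). Inequality (4) is strict and homogeneous in $Z$, and $(u,v)$ ranges over a compact set. Thus $X-X'$ is nonzero and satisfies (4) for small $\delta$. ∎

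### 4.4 Proof of Corollary 3.4

Take $Z=X-X'$ from Theorem 3.3. Let $\mathcal A$ be the orthogonal projection onto $Z^\perp$, written in an orthonormal basis. Then $\mathcal A(X)=\mathcal A(X')$. By (4) and Cauchy–Schwarz,

$$0\le\|W\|_F^2-\|\mathcal A(W)\|_2^2=\frac{\langle Z,W\rangle_F^2}{\|Z\|_F^2}\le\frac{(\sum_i|\sigma_i|)^2}{K^2R}\le\frac1K\sum_i\sigma_i^2 .$$

∎

### 4.5 Proof of Theorem 3.6

We build a matrix in $S^R_{s,s}$ that correlates with rank-one matrices no better than a Gaussian matrix does, up to a logarithm. We then compare it with a random solution of $\mathcal A(X)=y$.

*Step 1: parameters.* We claim that in both cases Proposition 2.1 yields a matrix $Z_0\in S_s^{2L}$ satisfying (3), together with an integer $p$, such that

$$2L\le R,\qquad 1\le p\le\min\{s,t\},\qquad\frac{pRN}{4L}\ge m_0 . \tag{7}$$

*Case (i).* Let $\omega=(27/4)^2$, and let $h$ be the largest integer with $2\omega^h\le s$. Take $M=k=3h$ and $n=L$. The usual entropy estimates for binomial coefficients give

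$$\frac{\omega^h}{6h+1}\le L\le\omega^h,\qquad N\ge\frac{64^h}{6h+1},\qquad a\le16^h,\qquad b\le\Big(\sum_{j\le h}\binom{3h}j\Big)^2\le\omega^h .$$

Thus $a,b\le s$ and $2L\le s\le R$. For large $s$, the integer $p=\lfloor t\rfloor$ lies between $cs/\log^5s$ and $s$. Since $\log64/\log\omega>1.088$, we have $N/L\ge cs^{0.088}/\log s$. As $0.088>1/12$, (7) holds for large $s$.

*Case (ii).* Fix an integer $\ell=\ell(\varepsilon)$ so large that

$$4\ell\le2^{\ell-2},\qquad4e\ell\,5^{-\ell}4^{\ell+2}\le\tfrac12,\qquad\frac{2^\ell}{8\ell}\ge2^{(\ell+2)(1-\varepsilon/2)} .$$

Take

$$h=\Big\lfloor\frac{\log_2s}{\ell+2}\Big\rfloor,\qquad k=4\ell h,\qquad M=2^{\ell-1}h,\qquad n=\lceil c_0^{-1}s\log^4N\rceil,\qquad p=s.$$

Then $k\le M/2$ and $t\ge s$. Moreover, $a\le(e2^\ell)^h\le s$ and $L\le N\le2^{\ell k}\le s^{4\ell}$. In particular, $2L\le R$ if we set $A=4\ell+1$.

We have $N\ge(3M/2)^k/k!$ and $b\le\frac{M^k}{k!}\sum_{j<h}\binom kj$. Using $(2/3)^4<1/5$ and $s<2^{(\ell+2)(h+1)}$, we obtain

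$$\frac bN\le\Big(\frac23\Big)^k\Big(\frac{ek}h\Big)^h\le\big(4e\ell\,5^{-\ell}\big)^h\le\frac{4^{\ell+2}\,2^{-h}}{s^2}.$$

Since $L\ge N/a\ge N/s$, it follows that $nb/L\le4^{\ell+2}2^{-h}\,n/s$. For fixed $\ell$ we have $n/s=O(h^4)$, so $nb\le L$ for large $s$. The $n$ terms with $b$-sparse right factors then split into at most $L$ terms with $1$-sparse right factors. Hence $Z_0\in S_s^{2L}$. Finally,

$$\frac NL=\prod_{j=1}^h\frac{2M-k+j}{k-h+j}\ge\Big(\frac Mk\Big)^h\ge2^{-(\ell+2)}s^{1-\varepsilon/2},$$

which gives (7) for large $s$.

In either case, let $Z_1\in S_s^R$ be block diagonal with $\lfloor R/(2L)\rfloor$ copies of $Z_0$. It has $N_1$ unit columns, where $RN/(4L)\le N_1\le Rs$. By Minkowski's inequality it still satisfies (3). The number $d=pN_1$ satisfies

$$m_0\le d\le R^3 .$$

*Step 2: mixing the rows.* Let $G$ be a standard Gaussian matrix with $p$ rows and put $Z=GZ_1\in\mathbb R^{p\times N_1}$. Since $p\le s$, we have $Z\in S^R_{s,s}$.

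For integers $1\le i\le p$ and $1\le j\le N_1$, define

$$T_i=\{u\in\mathbb R^p:\|u\|_2\le1,\ \|u\|_1\le\sqrt i\},\qquad T'_j=\{Z_1v:\|v\|_2\le1,\ \|v\|_1\le\sqrt j\},$$

$$F_{ij}(G)=\frac1{\sqrt i+\sqrt j}\ \max_{u\in T_i,\ z\in T_j'}u^TGz .$$

The columns of $Z_1$ are unit vectors. The bound for a maximum of standard Gaussian variables therefore gives $w(T_i)\le C\sqrt{i\log d}$ and $w(T_j')\le C\sqrt{j\log d}$. By (3) and $i\le t$,

$$\sqrt i\,\operatorname{rad}(T'_j)\le2\big(\sqrt i+\sqrt j\big).$$

Hence (T2) yields $\mathbb EF_{ij}\le C\sqrt{\log d}$, and each $F_{ij}$ is $2$-Lipschitz in the Frobenius norm. There are $d$ pairs $(i,j)$, so Gaussian concentration gives

$$\mathbb E\max_{i,j}F_{ij}\le C\sqrt{\log d}.$$

Each entry of $Z$ is standard Gaussian, so $\mathbb E\|Z\|_F\ge d^{-1/2}\sum_{i,j}\mathbb E|Z_{ij}|=\sqrt{2d/\pi}$. Some realization therefore satisfies

$$\max_{i,j}F_{ij}<C\sqrt{(\log d)/d}\;\|Z\|_F .$$

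Fix this realization and rescale it so that $\|Z\|_F^2=d$. For unit vectors $u,v$, choose $i=\lceil\|u\|_1^2\rceil\le2\|u\|_1^2$ and $j=\lceil\|v\|_1^2\rceil\le2\|v\|_1^2$. By homogeneity we obtain

$$|u^TZv|\le C\sqrt{\log d}\,\big(\|u\|_1\|v\|_2+\|u\|_2\|v\|_1\big)\qquad\text{for all }u,v. \tag{8}$$

*Step 3: every multi-penalty norm is large near $Z$.* Let $\nu$ first be a factor norm on $\mathbb R^{p\times N_1}$, and let $H$ be a standard Gaussian matrix of that size. The unit ball of $\nu$ contains a matrix $uv^T$ with $\nu^*(Z)=u^TZv$. It also contains every matrix obtained from $uv^T$ by changing signs of entries of $v$. Hence

$$\mathbb E\nu^*(H)\ge\mathbb E\sum_j|v_j|\,|(H^Tu)_j|=\sqrt{2/\pi}\,\|u\|_2\|v\|_1 .$$

In the same way, $\mathbb E\nu^*(H)\ge\sqrt{2/\pi}\,\|u\|_1\|v\|_2$. By (8),

$$\nu^*(Z)\le C\sqrt{\log d}\;\mathbb E\nu^*(H).$$

Row and column sign changes act on the matrix units by distinct characters, so a linear map commuting with them is diagonal. Permutations act transitively on the entries, so a map commuting with these too is a multiple of the identity. Thus (T3) applies. Together with $\langle Z,X\rangle_F\le\nu^*(Z)\nu(X)$, it gives

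$$\mathbb E\nu(H)\cdot\langle Z,X\rangle_F\le Cd\,(\log d)^{3/2}\,\nu(X)\qquad\text{for all }X. \tag{9}$$

This remains true for a factor norm on a larger space, with $Z$ and $H$ padded by zeros. Indeed, the projection $\Pi$ onto the $p\times N_1$ block is an average of four sign changes, so $\nu(\Pi X)\le\nu(X)$. The unit ball of the restricted norm is therefore the image of the original unit ball under $\Pi$. Since $\Pi$ does not increase rank, the restricted norm is a factor norm, and we apply (9) to $\Pi X$.

Finally, (9) is linear in $\nu$. It therefore holds for every multi-penalty norm, with the same constant.

*Step 4: a cheaper solution.* We may assume $d\ge8$ and $1\le m\le d/2$, since for larger $m$ the asserted bound exceeds one. Restrict the measurement matrices to the $p\times N_1$ block and let $P$ be the orthogonal projection onto their span. This span is a uniformly random $m$-dimensional subspace of the block. Put

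$$\rho=\frac{\|PZ\|_F^2}{d},\qquad X_1=\frac{PZ-\rho Z}{1-\rho}.$$

Since $\mathcal A(PZ)=\mathcal A(Z)$, we have $\mathcal A(X_1)=y$. Direct computation gives $\langle X_1,Z\rangle_F=0$ and $\|X_1\|_F^2=d\rho/(1-\rho)$.

The ratio $\rho/(1-\rho)$ is distributed as a quotient of independent $\chi^2$ variables with $m$ and $d-m$ degrees of freedom. Its mean is $m/(d-m-2)\le4m/d$, so $\mathbb E\|X_1\|_F\le2\sqrt m$.

The law of $X_1$ is invariant under all orthogonal maps of the block that fix $Z$. Let $H'$ be the projection of $H$ onto $Z^\perp$. Then

$$\mathbb E\nu(X_1)=\mathbb E\|X_1\|_F\cdot\frac{\mathbb E\nu(H')}{\mathbb E\|H'\|_F}\le4\sqrt{\frac md}\;\mathbb E\nu(H). \tag{10}$$

Here we used $\mathbb E\nu(H')\le\mathbb E\nu(H)$, which follows from Jensen's inequality, and $\mathbb E\|H'\|_F\ge\sqrt d/2$.

Every minimizer $\hat X$ of either program in (5) satisfies $\nu(\hat X)\le\nu(X_1)$, because $X_1$ has zero residual. If $\|\hat X-Z\|_F\le\frac12\|Z\|_F$, then $\langle Z,\hat X\rangle_F\ge d/2$, and (9) forces

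$$\nu(X_1)\ge\nu(\hat X)\ge c\,(\log d)^{-3/2}\,\mathbb E\nu(H).$$

By (10) and Markov's inequality, this has probability at most $C\sqrt{m\log^3d/d}$. Since $m_0\le d\le R^3$, the theorem follows. ∎
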